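# Joint Advertising and Assortment Optimization Under the Multinomial Logit Model: A Complexity Dichotomy for Regular Responses and Faster Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers at most $K$ of $n$ products under the multinomial logit model and divides an advertising budget among them. Advertising multiplies preference weights through a fixed, efficiently computable concave function $g$. Wang, Wang and Tang solved this problem for affine $g$ and gave a relaxation without a guarantee for general $g$. We determine its complexity for every regular $g$, meaning that $g$ is differentiable, piecewise $C^2$, and satisfies $t^2|g''(t)|=O(g(t))$. If $g$ consists of finitely many affine and pure power pieces, a $(1-\varepsilon)$-optimal solution can be found in time polynomial in the input size and $\log(1/\varepsilon)$. For every other regular $g$ the problem is NP-hard. For regular $g$ we give a deterministic approximation scheme using $\tilde O(nK^{5/2}/\sqrt{\varepsilon})$ operations. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ is optimal for each hard $g$. Without regularity, $\tilde O(nK^{3/2}/\varepsilon)$ operations suffice. We also raise the guarantee for the multi-stage problem from $1/2$ to $1-\varepsilon$.

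**Keywords:** assortment optimization · budget allocation · complexity dichotomy · approximation scheme

## 1 Introduction

A retailer with limited display space must decide both what to show and what to promote. The two decisions interact. A product that does not deserve a slot at its initial popularity may deserve one after a campaign, and money spent on a product is wasted if the product is not shown.

Wang, Wang and Tang [15] formalized this as the joint advertising and assortment optimization problem (JAAOP). Consumers follow the multinomial logit (MNL) model, and spending $x_i$ on product $i$ changes its preference weight from $v_i$ to $v_i\,g(c_ix_i)$, where $g$ is concave. They solved the problem when the assortment size is unrestricted. Under a cardinality constraint, they gave an exact polynomial-time algorithm for $g(t)=1+at$. For other $g$ they proposed a convex relaxation, with neither a performance guarantee nor a hardness result.

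In this paper, we ask for which functions $g$ the cardinality-constrained problem is tractable, and how quickly it can be approximated otherwise. We answer both questions for regular functions, a class that contains every specific function used in [15].

### 1.1 Summary of Contributions

Throughout, $g$ is fixed, concave, nondecreasing, differentiable and efficiently computable. Theorem 1 states the main result formally.

- **A dichotomy.** If $g$ has finitely many pieces, each affine or of the form $At^\alpha$, the JAAOP reduces to polynomially many convex programs. For every other regular $g$ it is NP-hard, even with equal revenues. The hard cases include all three functions in the experiments of [15].
- **An approximation scheme.** We give a deterministic fully polynomial-time approximation scheme (FPTAS) that uses $\tilde O(nK^{3/2}/\varepsilon)$ operations. For regular $g$, it can be run with $\tilde O(nK^{5/2}/\sqrt\varepsilon)$ operations.
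- **A matching lower bound.** Under the Strong Exponential Time Hypothesis (SETH), no hard regular $g$ admits a smaller exponent of $1/\varepsilon$, even with a subexponential dependence on $n$.
- **Sequential choice.** In Appendix A we give an FPTAS for the multi-stage problem, for which [15] obtained the ratio $1/2$. It also allows a limit on the total number of products.

The proofs are in Appendix B.

## 2 Literature Review

Without advertising, the cardinality-constrained MNL problem is solvable in polynomial time [14]. With a knapsack constraint it is NP-hard and has an FPTAS [6]. The JAAOP was introduced in [15]. A journal version has appeared [16], and our comparisons refer to the conference text. Li et al. [12] study assortment decisions combined with discrete marketing decisions, whereas our budget is divisible. The multi-stage choice model is due to Gao et al. [9].

The closest algorithmic work concerns the cardinality-constrained continuous knapsack problem, which is NP-hard [7]. For concave piecewise linear utilities with $M\ge n$ pieces in total, Bai and Cardonha [5] give an FPTAS with running time $O(nM^2K/\varepsilon)$. They also extend it to injective Lipschitz utilities. Fixing a target revenue turns the JAAOP into a problem of this kind, so the existence of some FPTAS is to be expected from their work. Our bounds replace their cubic dependence on $n$ by a nearly linear one, at the cost of a higher power of $K$, and replace $1/\varepsilon$ by $1/\sqrt\varepsilon$ for regular $g$. Their observation that at most one linear piece is partly used has a counterpart in our Lemma 3.

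For $g(t)=1+\sqrt t$, the problem at a fixed target maximizes a linear function plus a concave function of another linear function. Such objectives are known to be hard [3,4], and encoding a number problem by a point of tangency is a familiar device there. Our reduction has to work for an arbitrary prescribed $g$, using only rescaled copies of it.

Finally, our scheme borrows three tools. Representing a value function by a maximum of quadratics comes from max-plus methods in optimal control [8,10]. Adaptive bisection with a quadratic error rate is the sandwich method [13]. The search for maximizers uses monotone matrices [2]. What we add is a way to obtain the quadratic representation from the smoothness of a single offered product.

## 3 Preliminaries and Problem Formulation

### 3.1 MNL Model

Each product $i\in\mathcal N=\{1,\dots,n\}$ has a revenue $r_i$, a preference weight $v_i$ and an advertising effectiveness $c_i$. Under an advertising strategy $\mathbf x\ge0$, its weight is $u_i=v_ig(c_ix_i)$. A consumer who is offered $S$ buys $i\in S$ with probability $u_i/(1+\sum_{j\in S}u_j)$. The expected revenue is therefore

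$$R(S,\mathbf x)=\frac{\sum_{i\in S}r_iv_ig(c_ix_i)}{1+\sum_{i\in S}v_ig(c_ix_i)}.$$

### 3.2 Joint Advertising and Assortment Optimization

**Definition 1.** Given positive rationals $r_i,v_i,c_i,B$ and an integer $1\le K\le n$, the JAAOP is

$$\mathrm{OPT}=\max\Big\{R(S,\mathbf x): |S|\le K,\ \mathbf x\ge0,\ \sum_i x_i\le B\Big\}.$$

We write $L$ for the input length. The function $g$ is not part of the input. Our first assumption is the model of [15], and the second says how $g$ is accessed.

**Assumption 1.** *The function $g$ is continuous, concave and nondecreasing on $[0,\infty)$, is differentiable on $(0,\infty)$, and has $g(0)=1$.*

**Assumption 2.** *For rational $t\ge0$, the value $g(t)$ can be computed within $2^{-p}$ in time polynomial in $p$ and the length of $t$.*

Assumption 1 implies that $g'$ is continuous on $(0,\infty)$ and that

$$g(\theta t)\ge\theta g(t)\quad(0\le\theta\le1),\qquad g(t)-tg'(t)\ge1. \tag{1}$$

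**Definition 2.** The function $g$ is *regular* if there is an integer $\kappa\ge1$ such that, outside a finite subset of $(0,\infty)$, $g$ is $C^2$ and $t^2|g''(t)|\le\kappa g(t)$. It is *affine-power* if $(0,\infty)$ splits into finitely many intervals, on each of which $g$ is affine or equals $At^\alpha$ for some $A>0$ and $0<\alpha<1$.

Affine-power functions are regular with $\kappa=1$. So are the functions $1+\sqrt t$, $1+\log(1+t)$ and $2-e^{-t}$ tested in [15], none of which is affine-power.

An *operation* is an arithmetic operation, a comparison or an evaluation of $g$, on numbers with $\mathrm{poly}(L,\log(1/\varepsilon))$ bits. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$ and constants that depend on $g$.

**Theorem 1.** *Fix $g$ satisfying Assumptions 1 and 2, and consider finding a feasible solution with revenue at least $(1-\varepsilon)\mathrm{OPT}$.*

*(a) If $g$ is affine-power, this can be done in time $\mathrm{poly}(L,\log(1/\varepsilon))$. The degree of the polynomial depends on $g$.*

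*(b) If $g$ is regular and not affine-power, finding an optimal assortment is NP-hard, and the time bound in (a) is impossible unless $\mathrm P=\mathrm{NP}$. Under SETH, time $2^{o(n)}\mathrm{poly}(L)\,\varepsilon^{-1/2+\delta}$ is impossible for every $\delta\in(0,1/2)$. These statements hold even if all $r_i=1$.*

*(c) The task can be done deterministically with $\tilde O(nK^{3/2}/\varepsilon)$ operations. If $g$ is regular, it can also be done with $\tilde O(nK^{5/2}/\sqrt\varepsilon)$ operations.*

Optimal strategies may be irrational, so (a) is polynomial solvability in the usual sense of convex programming.

In the algorithms we replace $c_i$ by $Bc_i$ and assume $B=1$. We then apply the standard linearization of a ratio. For a target $z>0$, discard the products with $r_i\le z$. For the others, put $a_i=(r_i-z)v_i/z$ and $f_i(x)=a_ig(c_ix)$, and consider

$$\Phi(z)=\max\Big\{\sum_{i\in S}f_i(x_i): |S|\le K,\ \mathbf x\ge0,\ \sum_{i\in S}x_i\le1\Big\}. \tag{2}$$

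An *$\varepsilon$-test* either returns a feasible solution of (2) with value at least $1-\varepsilon$, or rejects. It may reject only if $\Phi(z)<1$.

**Lemma 1.** *A $(1-2\varepsilon)$-optimal solution of the JAAOP can be found with $O(\log(K/\varepsilon))$ calls to an $\varepsilon$-test and $\tilde O(n)$ further operations.*

## 4 Cardinality-Constrained JAAOP

The three subsections establish parts (a), (b) and (c) of Theorem 1 in turn.

### 4.1 $g$ as an Affine-Power Function

Let $J_1,\dots,J_d$, from left to right, be the maximal nondegenerate closed intervals on which $g$ is a power function, with $g(t)=A_jt^{\alpha_j}$ and $0<\alpha_j<1$ on $J_j$. Put $J_0=\{0\}$, $A_0=1$ and $\alpha_0=0$, with the convention $0^0=1$. Each piece turns out to be a global lower bound on $g$.

**Lemma 2.** *The sets $J_0,\dots,J_d$ are disjoint, and $g$ is affine on each component of their complement in $[0,\infty)$. Moreover, $g(t)\ge A_jt^{\alpha_j}$ for all $j$ and all $t\ge0$.*

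Index the products in nondecreasing order of $a_ic_i$. Call an offered product *loose* if $c_ix_i\notin J_0\cup\dots\cup J_d$.

**Lemma 3.** *Problem (2) has an optimal solution in which $c_ix_i$ is nondecreasing over $i\in S$ and at most one product is loose.*

Thus the products that operate on one piece come from one block of consecutive indices. Within that block, Lemma 2 lets us rank the products by a single number.

> **Algorithm 1.** Test for an Affine-Power Function
>
> **Input:** an instance of (2), accuracy $\varepsilon$
> **Output:** a solution of (2), or rejection
>
> 1. Enumerate all sets $Q$ of at most one product, all partitions of the other products into consecutive, possibly empty blocks $N_0,\dots,N_d$, and all counts $0\le k_j\le|N_j|$ with $|Q|+\sum_jk_j\le K$.
> 2. For each choice, form an assortment from $Q$ and, for every $j$, the $k_j$ products of $N_j$ with the largest keys $a_ic_i^{\alpha_j}$.
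> 3. Solve the concave budget allocation problem for each assortment.
> 4. Return the best solution if its value is at least $1-\varepsilon$. Otherwise reject.

**Lemma 4.** *Algorithm 1 examines at most $((n+1)(K+1))^{d+1}$ assortments. With exact keys, one of them is optimal for (2). With finite precision, it gives an $\varepsilon$-test that runs in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*

Lemmas 1 and 4 prove Theorem 1(a). The case solved in [15] is $d=0$.

*Example 1.* Let $g(t)=1+t$ for $t\le1$ and $g(t)=2\sqrt t$ for $t\ge1$. This function is affine-power, so the problem is tractable, although it can be optimal to advertise many products. In contrast, the next subsection shows that $g(t)=1+\sqrt t$ is hard.

### 4.2 $g$ as Any Other Regular Function

Define $h(t)=g(t)-tg'(t)$ and $\psi(t)=tg'(t)/h(t)$. On a power piece, $\psi$ is constant. Hardness arises as soon as $\psi$ varies where $g$ is curved.

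**Lemma 5.** *If $g$ is regular and not affine-power, there is an open interval on which $g$ is $C^2$, $g'>0$, $g''<0$ and $\psi'\ne0$.*

For $t$ in this interval, a product with $v=1/h(t)$ and $c=h(t)/g'(t)$ has a weight curve that touches the line $1+x$ exactly at $x=\psi(t)$. We can therefore store numbers in the points of contact.

**Lemma 6.** *Let $g$ be regular and not affine-power. From a Subset Sum instance with $K$ numbers and target $T$, one can construct in polynomial time a JAAOP instance with $2K$ products and unit revenues, together with an accuracy $\varepsilon=\Theta(K^{-4}T^{-2})$, such that the following holds. If the Subset Sum instance has a solution, the assortment of every $(1-\varepsilon)$-optimal solution identifies one.*

This proves the NP-hardness statements in Theorem 1(b). An algorithm with running time $2^{o(n)}\mathrm{poly}(L)\varepsilon^{-1/2+\delta}$ would solve Subset Sum in time $2^{o(K)}T^{1-2\delta}\,\mathrm{polylog}\,T$. Abboud et al. [1] proved that, under SETH, for every $\delta>0$ there is a $\delta'>0$ such that Subset Sum cannot be solved in time $O(T^{1-\delta}2^{\delta'K})$. This completes part (b).

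### 4.3 $g$ as a General Concave Function

Assume $\varepsilon\le1/20$. We use one algorithm with two parameter settings:

$$(\eta,C)=(\varepsilon,\lceil1/\varepsilon\rceil)\ \text{ for any }g,\qquad(\eta,C)=(\sqrt{\varepsilon/\kappa},\,6\kappa K^2)\ \text{ for regular }g. \tag{3}$$

We first replace each $f_i$ by a function on the whole real line, in which extra budget can be borrowed at price 2.

**Lemma 7.** *With $\tilde O(1/\eta)$ operations, one can construct a rational, concave, piecewise linear function $F_i:\mathbb R\to\mathbb R$ with slopes in $[0,2]$, and a rational $\ell_i\ge0$, such that:*

*(i) $F_i(x)\ge(1-2\varepsilon)f_i(x)-2\varepsilon/K$ for $x\in[0,2]$;*

*(ii) $F_i(x)\le f_i(y)-2(y-x)$ for every real $x$, where $y=\max\{x,\ell_i\}$.*

Write $F_i(x)=\min_j(s_jx+p_j)$ and define

$$\hat F_i(x)=\min_{y\in\mathbb R}\{F_i(y)+C(y-x)^2\}=\min_j\Big(s_jx+p_j-\frac{s_j^2}{4C}\Big). \tag{4}$$

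This function is also concave and piecewise linear with slopes in $[0,2]$, and $\hat F_i\ge F_i-1/C$.

A *plan* is a set of at most $K$ products with real amounts $x_i$, in which at most one product is marked as the *anchor*. Its *center* is $q=\sum_ix_i$. Its *height* $H$ is the sum of the values $F_i(x_i)$, with $\hat F_i$ in place of $F_i$ for the anchor. We associate with the plan the parabola

$$\pi(b)=H-C(b-q)^2,$$

and call $\pi(1)$ its *score*.

The anchor absorbs the difference between the center and the budget. For regular $g$, the most heavily advertised product of an optimal solution can do this with only a second-order loss. This is why $C$ need not depend on $\varepsilon$ in that case.

**Lemma 8.** *Under either setting in (3):*

*(i) an anchored plan with score $\Psi$ yields, in $O(K)$ operations, a feasible solution of (2) with value at least $\min\{\Psi,2\}$;*

*(ii) if $\Phi(z)\ge1$, some anchored plan has nonnegative amounts, center at most $2$, and score at least $1-5\varepsilon$.*

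It remains to find a plan with a high score. For a list $E$ of parabolas and a function $F\in\{F_i,\hat F_i\}$, define the infinite family

$$E\oplus F=\{\,b\mapsto\pi(b-x)+F(x):\ \pi\in E,\ x\in\mathbb R\,\}.$$

It describes all ways of adding product $i$ to the plans in $E$. The *envelope* of a family is its pointwise maximum.

**Lemma 9.** *Let $0<\gamma\le1$, let $E$ have all its centers in $[-1,2]$, and let $\mathcal F$ be $E$ or $E\oplus F$. With $\tilde O(|E|+\sqrt{C/\gamma})$ operations, one can select a list $\mathrm{Thin}(\mathcal F)\subseteq\mathcal F$ of $O(\sqrt{C/\gamma})$ parabolas with centers in $[-1,2]$ whose envelope is within $\gamma$ of the envelope of $\mathcal F$ on $[-1,1]$.*

In Algorithm 2, the list $E_i^{k,\theta}$ holds plans with $k$ products from $\{1,\dots,i\}$ and $\theta\in\{0,1\}$ anchors. Plans are stored by pointers to their predecessors.

> **Algorithm 2.** Test for a General Concave Function
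>
> **Input:** an instance of (2), accuracy $\varepsilon$, a setting from (3)
> **Output:** a solution of (2), or rejection
>
> 1. Construct all $F_i$ and $\hat F_i$. Put $D=\lceil\log_2n\rceil$ and $\gamma=\varepsilon/(K(D+1))$.
> 2. For $0\le i\le n$, let $E_i^{0,0}$ contain the empty plan. All other lists start empty.
> 3. For $k=1,\dots,K$:
>    - (a) For $i=1,\dots,n$, set
>      $E_i^{k,0}=\mathrm{Thin}(E_{i-1}^{k-1,0}\oplus F_i)$ and
>      $E_i^{k,1}=\mathrm{Thin}(E_{i-1}^{k-1,1}\oplus F_i)\cup\mathrm{Thin}(E_{i-1}^{k-1,0}\oplus\hat F_i)$.
>    - (b) For $j=0,\dots,D-1$, simultaneously for all $i>2^j$ and both $\theta$, replace $E_i^{k,\theta}$ by $\mathrm{Thin}(E_i^{k,\theta}\cup E_{i-2^j}^{k,\theta})$.
> 4. If some plan in $\bigcup_kE_n^{k,1}$ has score at least $1-6\varepsilon$, convert it by Lemma 8(i) and return the result. Otherwise reject.

**Lemma 10.** *Algorithm 2 is a $6\varepsilon$-test and uses $\tilde O(nK^{3/2}\sqrt{C/\varepsilon})$ operations.*

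Substituting the two values of $C$, applying Lemma 1 and rescaling $\varepsilon$ proves Theorem 1(c).

## 5 Conclusion

Unless $\mathrm P=\mathrm{NP}$, a regular function makes the cardinality-constrained JAAOP polynomially solvable exactly when it is affine-power. For every other regular function, the best exponent of $1/\varepsilon$ in an FPTAS is $1/2$ under SETH. Our scheme also covers functions that are not regular, but we do not classify them. We also do not know the best dependence on $K$.

# Appendix

## A Sequential Joint Advertising and Assortment Optimization

In the multi-stage problem of [15], the seller chooses an advertising strategy and disjoint assortments $S_1,\dots,S_m$. With $u_i=v_ig(c_ix_i)$, the revenue is

$$\sum_{k=1}^m\frac{\sum_{i\in S_k}r_iu_i}{(1+U_{k-1})(1+U_k)},\qquad U_k=\sum_{i\in S_1\cup\dots\cup S_k}u_i. \tag{A.1}$$

We allow the additional constraint $\sum_k|S_k|\le K$. The $1/2$-approximation of [15, Lemma B.4] is for $K=n$. We use the following structural result.

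**Lemma A.1** [9, Theorem 3.1]. *For fixed weights and no cardinality constraint, (A.1) has a maximizer of the form $S_k=\{i:t_{k+1}\le r_i<t_k\}$, where $\infty=t_1\ge t_2\ge\dots\ge t_{m+1}$.*

The lemma lets us process the products in order of revenue. We combine it with a budget grid and with geometric rounding of cumulative weights, a standard technique in assortment optimization [6,9].

**Theorem A.1.** *Under Assumptions 1 and 2, the multi-stage problem has an FPTAS, with $m$ and $K$ part of the input.*

## B Omitted Proofs

**Proof of Lemma 1.** If $z\le\mathrm{OPT}$, an optimal solution satisfies $\sum_{i\in S}(r_i-z)u_i\ge z$. Dropping the nonpositive terms shows that $\Phi(z)\ge1$. A rejection therefore certifies $z>\mathrm{OPT}$.

A solution of (2) with value at least $1-\varepsilon$ satisfies

$$\sum_{i\in S}r_iu_i\ge(1-\varepsilon)z+z\sum_{i\in S}u_i,$$

so its revenue is at least $(1-\varepsilon)z$.

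Let $R_1=\max_i r_iv_ig(c_i)/(1+v_ig(c_i))$. Then $R_1\le\mathrm{OPT}\le KR_1$. Compute a rational $z_0\in[R_1/2,R_1]$ and put $z_j=(1+j\varepsilon)z_0$ for $0\le j\le\lceil2K/\varepsilon\rceil$. The first target is accepted and the last exceeds $\mathrm{OPT}$. Binary search finds an accepted $z_j$ with $\mathrm{OPT}<z_{j+1}\le(1+\varepsilon)z_j$. The solution returned for $z_j$ has revenue at least $\frac{1-\varepsilon}{1+\varepsilon}\mathrm{OPT}\ge(1-2\varepsilon)\mathrm{OPT}$. □

**Proof of Lemma 2.** The elasticity $e(t)=tg'(t)/g(t)$ is continuous on $(0,\infty)$ and equals $\alpha_j$ on $J_j$ for $j\ge1$. Two power pieces that meet have the same exponent, hence the same coefficient, and so belong to one maximal interval. No power piece reaches $0$, because $g(0)=1$. On each remaining component, $g$ is piecewise affine and differentiable, hence affine.

On an affine piece $g(t)=\beta_0+\beta_1t$, we have $\beta_1\ge0$, and $\beta_0\ge1$ by (1). Thus $e(t)=\beta_1t/(\beta_0+\beta_1t)$ is nondecreasing there. By continuity, $e$ is nondecreasing on $(0,\infty)$, so $\log g(t)$ is a convex function of $\log t$. It therefore lies above its supporting line $\log A_j+\alpha_j\log t$ for each $j\ge1$. The cases $j=0$ and $t=0$ follow from $g\ge1$. □

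**Proof of Lemma 3.** Fix an optimal assortment $S$. Its optimal allocations form a compact set. Choose one that maximizes $\sum_{i\in S}i\,x_i$.

Suppose that $i<j$ belong to $S$ and $c_ix_i>c_jx_j$. Transfer a small amount $s>0$ from $i$ to $j$. The derivative of the objective with respect to $s$ is

$$a_jc_j\,g'(c_j(x_j+s))-a_ic_i\,g'(c_i(x_i-s)).$$

It is nonnegative for small $s$, because $a_jc_j\ge a_ic_i$ and $g'$ is nonnegative and nonincreasing. The transfer preserves optimality and increases $\sum i\,x_i$, a contradiction.

If two products are loose, the objective is affine under small transfers between them in either direction. By optimality it is constant. A transfer to the product with the larger index gives the same contradiction. □

**Proof of Lemma 4.** There are at most $n+1$ choices of $Q$, $(n+1)^d$ partitions and $(K+1)^{d+1}$ vectors of counts.

Take the solution of Lemma 3. Let $Q$ contain its loose product, if there is one, and let $S_j=\{i\in S:c_ix_i\in J_j\}$. By monotonicity, one enumerated choice has $S_j\subseteq N_j$ and $k_j=|S_j|$ for all $j$.

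Match $S_j$, in order of keys, to the products that the algorithm selects from $N_j$. If $i$ is matched to $i'$, the key of $i'$ is at least that of $i$. Give $i'$ the budget $x_i$. By Lemma 2,

$$a_{i'}g(c_{i'}x_i)\ge A_j\,a_{i'}c_{i'}^{\alpha_j}x_i^{\alpha_j}\ge A_j\,a_ic_i^{\alpha_j}x_i^{\alpha_j}=a_ig(c_ix_i).$$

The blocks are disjoint and avoid $Q$, so the new solution is feasible and optimal.

We turn to precision. For $j\ge1$, we have $\alpha_j=\log(g(t')/g(t))/\log(t'/t)$ for two fixed rationals $t<t'$ in $J_j$. The keys can thus be approximated from below within a factor $1-\varepsilon/3$ in polynomial time. With these keys, the matching loses at most that factor.

Each allocation problem maximizes a concave, efficiently computable function over a simplex. This function is Lipschitz, since $g$ is affine near $0$. The ellipsoid method [11] solves the problem within a factor $1-\varepsilon/3$ in time $\mathrm{poly}(L,\log(1/\varepsilon))$. In Step 4, use lower estimates of the values that are accurate to the same factor. Since $(1-\varepsilon/3)^3\ge1-\varepsilon$, the result is an $\varepsilon$-test. □

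**Proof of Lemma 5.** Let $P$ be one of the finitely many open intervals obtained by removing the exceptional points of Definition 2. Let $W=\{t\in P:g''(t)<0\}$. On $W$ we have $g'>0$, because $g'$ is nonnegative and locally strictly decreasing. Also $\psi$ is $C^1$ on $P$. If the lemma fails, then $\psi'=0$ throughout $W$.

Since $\psi=e/(1-e)$, where $e$ is the elasticity, $e$ is then a constant $\alpha\in(0,1)$ on each component of $W$. Hence $g(t)=At^\alpha$ on that component. If the component had an endpoint $\tau\in P$, continuity would give $g''(\tau)=A\alpha(\alpha-1)\tau^{\alpha-2}<0$. Then $\tau$ would lie in the open set $W$, which is impossible.

So either $W=P$ and $g$ is a power function on $P$, or $W=\emptyset$ and $g$ is affine on $P$. This makes $g$ affine-power, a contradiction. □

**Proof of Lemma 6.** *Constants.* Fix a nondegenerate compact interval $I$ with rational endpoints inside the interval of Lemma 5. For $t\in I$, put

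$$v(t)=\frac1{h(t)},\qquad c(t)=\frac{h(t)}{g'(t)},\qquad u_t(x)=v(t)\,g(c(t)x).$$

At $y=\psi(t)$ we have $c(t)y=t$, $u_t(y)=1+y$ and $u_t'(y)=1$. By compactness, there are rationals $\mu,\rho\in(0,1]$ such that $u_t''(x)\le-2\mu$ whenever $t\in I$ and $|x-\psi(t)|\le\rho$. Together with concavity, this gives, for $x\ge0$,

$$u_t(x)\le1+x-\mu s^2\qquad\text{if }0\le s\le\rho\text{ and }|x-\psi(t)|\ge s. \tag{B.1}$$

Fix rationals $y_0>0$ and $0<\Delta\le\rho$ with $[y_0,y_0+\Delta]\subseteq\psi(I)$. All these constants depend only on $g$.

*Construction.* Let the Subset Sum instance consist of positive integers $w_1,\dots,w_K\le T$. Append $K$ zeros. Call $S\subseteq\{1,\dots,2K\}$ *good* if $|S|=K$ and $\sum_{i\in S}w_i=T$. A good set exists exactly when the instance has a solution. Use the cardinality bound $K$ and set

$$y_i=y_0+\frac{\Delta w_i}T,\quad t_i=(\psi|_I)^{-1}(y_i),\quad v_i=v(t_i),\quad c_i=c(t_i),\quad r_i=1,\quad B=Ky_0+\Delta.$$

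The revenue is $U/(1+U)$, where $U=\sum_{i\in S}u_{t_i}(x_i)$.

*Gap.* A good set with $x_i=y_i$ is feasible and attains $U=K+B$. If $|S|<K$, then (B.1) with $s=0$ gives $U\le K+B-1$.

Suppose that $|S|=K$ and $S$ is not good. By monotonicity we may assume $\sum_{i\in S}x_i=B$. Then

$$\Big|\sum_{i\in S}(x_i-y_i)\Big|=\frac\Delta T\,\Big|T-\sum_{i\in S}w_i\Big|\ge\frac\Delta T.$$

Some $i\in S$ thus has $|x_i-y_i|\ge\Delta/(KT)$, and (B.1) gives $U\le K+B-\mu\Delta^2/(KT)^2$.

Put $R^*=(K+B)/(1+K+B)$. Good sets attain revenue $R^*$, and every other set has revenue at most $R^*-\zeta$, where

$$\zeta=\frac{\mu\Delta^2}{(KT)^2(1+K+B)^2}=\Theta(K^{-4}T^{-2}).$$

*Rounding.* Replace each $v_i$ and $c_i$ by a rational within a factor $1+\zeta/2$ of it. This takes polynomial time, for three reasons:

- Difference quotients approximate $g'$ on $I$, because $g''$ is bounded near $I$.
- Bisection approximates $t_i$, because $|\psi'|$ is bounded away from zero on $I$.
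- The functions $v$ and $c$ are Lipschitz and bounded away from zero on $I$.

By (1), rounding changes $\log U$ by at most $\zeta$ for every nonempty solution. The derivative of $U/(1+U)$ with respect to $\log U$ is at most $1/4$, so every revenue changes by at most $\zeta/4$.

Take $\varepsilon=\zeta/4$. If a good set exists, every $(1-\varepsilon)$-optimal solution has revenue at least $R^*-\zeta/2$. Sets that are not good have revenue at most $R^*-3\zeta/4$. Hence the returned assortment is good. □

**Proof of Lemma 7.** We omit the index $i$. Let $y_0$ be a power of two in $(\varepsilon/(2K),\varepsilon/K]$. Divide each interval $[2^j,2^{j+1}]\subseteq[y_0,2]$ into $\lceil1/\eta\rceil$ equal cells. Every cell $[y,y']$ has $y'-y\le\eta y$.

The linear interpolant of $f$ on this grid is at least $(1-\varepsilon)f$. For $\eta=\varepsilon$, this follows from $f(y)\ge f(y')/(1+\eta)$. In the regular setting, $f'$ is continuous and $x^2|f''(x)|\le\kappa f(x)$ outside a finite set. The interpolation error on $[y,y']$ is then at most

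$$\frac{(\eta y)^2}8\cdot\frac{\kappa f(y')}{y^2}\le\varepsilon f(y).$$

At each grid point $y$, compute a rational in $[(1-\varepsilon)f(y),f(y)]$. Let $p$ be the upper concave hull of these samples. Then $(1-2\varepsilon)f\le p\le f$ on $[y_0,2]$.

Let $\ell$ and $\ell'$ be grid points that maximize $p(y)-2y$ and $p(y)$, respectively. Then $\ell\le\ell'$, and the slopes of $p$ between them lie in $[0,2]$. Define $F=p$ on $[\ell,\ell']$, and extend it with slope $2$ to the left and slope $0$ to the right. This function is concave, and the choice of $\ell$ and $\ell'$ gives $F\ge p$ on $[y_0,2]$. This proves (i) for $x\ge y_0$. For $0\le x<y_0$, use $F(x)\ge F(y_0)-2y_0$ and $f(y_0)\ge f(x)$.

For (ii), we have $F(x)=F(y)-2(y-x)$. Moreover $F\le f$ on $[\ell,\infty)$, because $p\le f$ and $f$ is nondecreasing. □

**Proof of Lemma 8.** (i) Add $1-q$ to the amount of the anchor and call the new amounts $x_i'$. They sum to $1$, and (4) gives $\sum_iF_i(x_i')\ge\Psi$. Put $y_i=\max\{x_i',\ell_i\}\ge0$ and $\tau=\sum_iy_i\ge1$. The allocation $\mathbf y/\tau$ is feasible. By (1) and Lemma 7(ii),

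$$\sum_if_i(y_i/\tau)\ge\frac1\tau\sum_if_i(y_i)\ge\frac{\Psi+2(\tau-1)}\tau\ge\min\{\Psi,2\}.$$

(ii) Write $\Phi=\Phi(z)$. Take an optimal solution $(S,\mathbf x)$ of (2) with $\sum_ix_i=1$. Choose as anchor a product $o$ with $x_o\ge1/K$. With these amounts, the score is at least

$$(1-2\varepsilon)\Phi-2\varepsilon-1/C.$$

This is at least $1-5\varepsilon$ if $C\ge1/\varepsilon$, and at least $1$ if $\Phi\ge2$. It remains to treat the regular setting with $1\le\Phi<2$.

By optimality, all products with $x_i>0$ have the same derivative $f_i'(x_i)=\lambda_0\ge0$. By (1),

$$\lambda_0=\sum_{i:\,x_i>0}x_if_i'(x_i)\le\Phi<2.$$

Put $\lambda=(1-2\varepsilon)\lambda_0$ and $P=(1-2\varepsilon)f_o(x_o)-2\varepsilon/K$. We claim that

$$F_o(x_o+s)\ge P+\lambda s-Cs^2\qquad\text{for all }s\in\mathbb R. \tag{B.2}$$

On $[x_o/2,3x_o/2]\subseteq[1/(2K),2]$ we have $f_o\le3$. Hence $|f_o''|\le12\kappa K^2=2C$ there, outside a finite set. For $|s|\le x_o/2$, Taylor's formula and Lemma 7(i) give (B.2). For $|s|>x_o/2$, note that $F_o(x_o+s)-\lambda s$ is $2$-Lipschitz in $s$. It is therefore at least $P-2|s|\ge P-4Ks^2\ge P-Cs^2$. This proves the claim.

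Now raise the amount of the anchor by $\lambda/(2C)$. By (4) and (B.2),

$$\hat F_o\Big(x_o+\frac\lambda{2C}\Big)=\min_s\Big\{F_o(x_o+s)+Cs^2-\lambda s+\frac{\lambda^2}{4C}\Big\}\ge P+\frac{\lambda^2}{4C}.$$

The new center is $q=1+\lambda/(2C)\le2$, and $C(1-q)^2=\lambda^2/(4C)$. The score is thus at least

$$P+\sum_{i\in S\setminus\{o\}}F_i(x_i)\ge(1-2\varepsilon)\Phi-2\varepsilon\ge1-4\varepsilon.\qquad\square$$

**Proof of Lemma 9.** If $E$ is empty, return the empty list. Otherwise sort $E$ by center, so that $q_1\le q_2\le\cdots$, and let $H_j$ be the corresponding heights.

*Evaluation.* The best value at $b$ that can be obtained from the $j$th parabola is $H_j+G(b-q_j)$, where

$$G(w)=-Cw^2\ \text{ if }\mathcal F=E,\qquad G(w)=\max_x\{F(x)-C(w-x)^2\}\ \text{ if }\mathcal F=E\oplus F.$$

In both cases $G$ is concave. In the second case the maximizing $x$ is unique and is found by binary search over the pieces of $F$. It satisfies $q_j+x=b+s/(2C)$ for a supergradient $s\in[0,2]$ of $F$ at $x$. So the new center lies in $[-1,2]$ whenever $b\in[-1,1]$.

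Let $j(b)$ be the smallest maximizing index. Let $\pi_b\in\mathcal F$ be the corresponding best parabola, and let $q(b)$ be its center.

*Monotonicity.* For $j<j'$, concavity makes $G(b-q_{j'})-G(b-q_j)$ nondecreasing in $b$. Hence $j(b)$ is nondecreasing. For $b<b'$, the function $\pi_{b'}-\pi_b$ is affine with slope $2C(q(b')-q(b))$. It is nonpositive at $b$ and nonnegative at $b'$. Hence $q(b)$ is also nondecreasing.

*Selection.* Start with $[-1,1]$, and bisect an interval $[b,b']$ whenever

$$2C(b'-b)(q(b')-q(b))>\gamma.$$

Return the parabolas $\pi_b$ for all endpoints $b$. On a final interval $[b,b']$, the envelope of $\mathcal F$ minus $\pi_b$ is a maximum of affine functions, so it is convex. It vanishes at $b$, and its value at $b'$ is

$$\pi_{b'}(b')-\pi_b(b')\le2C(b'-b)(q(b')-q(b))\le\gamma.$$

It is therefore at most $\gamma$ on the whole interval.

*Cost.* Intervals at depth $l$ have length $2^{1-l}$, and their center increments sum to at most $3$. So at most $\min\{2^l,\,12C/(\gamma2^l)\}$ of them are bisected. Summing over $l$ gives $O(\sqrt{C/\gamma})$ bisections, and the depth is $O(\log(2C/\gamma))$.

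At the midpoint of $[b,b']$, only the indices from $j(b)$ to $j(b')$ need to be examined. At each depth, the number of evaluations is thus at most $|E|$ plus the number of bisections at that depth. □

**Proof of Lemma 10.** Consider a plan with $k$ products from $\{1,\dots,i\}$, $\theta$ anchors, nonnegative amounts, center $q$ and parabola $\pi$. We claim that, after iteration $k$,

$$\max_{\pi'\in E_i^{k,\theta}}\pi'(b)\ge\pi(b)-k(D+1)\gamma\qquad\text{whenever }q-1\le b\le1. \tag{B.3}$$

This is clear for $k=0$. For $k\ge1$, let $j$ be the last product of the plan. Removing it leaves a plan with center $q-x_j$, to which the induction hypothesis applies at the point $b-x_j$. Adding $j$ back with amount $x_j$ is one of the options in Step 3(a), using $\hat F_j$ if $j$ is the anchor. Since $b\in[-1,1]$, thinning in that step loses at most $\gamma$.

After $l$ rounds of Step 3(b), list $i$ has merged the initial lists with indices in $(i-2^l,i]$, with a further loss of at most $l\gamma$. After $D$ rounds these include list $j$. This proves (B.3).

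If $\Phi(z)\ge1$, apply (B.3) at $b=1$ to the plan of Lemma 8(ii). The algorithm finds a score of at least $1-6\varepsilon$ and does not reject. By Lemma 8(i), every returned solution is feasible and has value at least $1-6\varepsilon$.

There are $O(nK(D+1))$ calls to Thin, each costing $\tilde O(\sqrt{C/\gamma})=\tilde O(\sqrt{CK/\varepsilon})$ operations. This dominates the $\tilde O(n/\eta)$ cost of Step 1.

Finally, we bound the size of the numbers. Each new center is either an earlier center plus a breakpoint of $F$, or equals $b+s/(2C)$ for a slope $s$ of $F$ and a dyadic $b$ with $O(\log(2C/\gamma))$ bits. A plan is extended at most $K$ times. Its amounts are differences of centers, and its height is a sum of at most $K$ function values. All numbers therefore have $\mathrm{poly}(L,\log(1/\varepsilon))$ bits. □

**Proof of Theorem A.1.** Assume $B=1$. Empty stages do not affect the revenue, so we may also assume $m\le n$. Let $S$ be the set of products used by an optimal solution, and let $\mathbf x$ be its strategy. For weights $\mathbf u$ on $S$, let $V(\mathbf u)$ be the maximum of (A.1) over all sequences that use only products of $S$. Every such sequence satisfies the cardinality constraint.

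*Monotonicity.* Suppose $\mathbf u'\ge\mathbf u$. Start from the weights $\mathbf u$. For each $i$ with $u_i'>u_i$, add a copy of $i$ with revenue $r_i$ and weight $u_i'-u_i$. The unconstrained optimum of the enlarged instance is at least $V(\mathbf u)$. By Lemma A.1, it is attained by a sequence that treats each product and its copy alike. Merging them shows that $V(\mathbf u')\ge V(\mathbf u)$. Directly from (A.1), we also have $V(\theta\mathbf u)\ge\theta V(\mathbf u)$ for $0<\theta\le1$.

*Budget grid.* Let $M=\lceil K/\varepsilon\rceil$ and $x_i'=\lceil Mx_i\rceil/(M+K)$ for $i\in S$. This strategy is feasible, and $x_i'\ge x_i/(1+\varepsilon)$. By (1) and the two properties of $V$, some solution whose spending is in units of $1/(M+K)$ has revenue at least $\mathrm{OPT}/(1+\varepsilon)$. By Lemma A.1, we may take its stages to follow the order of nonincreasing revenue. Call it the *reference solution*.

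*Dynamic program.* For each product and each grid amount, compute a rational $\bar u\in[u,(1+\varepsilon)u]$, where $u$ is the true weight. Put $\beta=1+\varepsilon/K$ and scan the products in order of nonincreasing revenue.

A state records the position in the scan, the number of products taken, the number of budget units spent, the current stage, and three powers $Z^-\le Z\le Z^+$ of $\beta$. Initially $Z^-=Z=1$ and $Z^+$ is arbitrary. Subject to the limits on products, budget and stages, there are three moves:

1. Skip the next product.
2. Take the next product $i$ with some grid amount, and replace $Z$ by the least power of $\beta$ that is at least $Z+\bar u$. This move is allowed only if the new $Z$ is at most $Z^+$. It earns $r_i\bar u/((1+\varepsilon)Z^-Z^+)$.
3. Open the next stage. Set both $Z^-$ and $Z$ to $Z^+$, and choose a new $Z^+\ge Z$.

On any path, $Z^-\ge1+U_{k-1}$ and $Z^+\ge1+U_k$ during stage $k$. The earnings of a path are therefore at most the revenue of the solution it describes.

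For the reference solution, choose each $Z^+$ to be the value that $Z$ reaches at the end of that stage. There are at most $K$ roundings, so $Z^-$ and $Z^+$ exceed $1+U_{k-1}$ and $1+U_k$ by a factor of at most $(1+\varepsilon)\beta^K\le e^{2\varepsilon}$. This path earns at least

$$e^{-4\varepsilon}(1+\varepsilon)^{-2}\,\mathrm{OPT}\ge(1-6\varepsilon)\mathrm{OPT}.$$

Only powers of $\beta$ up to $e^{2\varepsilon}(1+\sum_iv_ig(c_i))$ are needed. Since $g(t)\le g(1)\max\{1,t\}$, their number and their bit lengths are polynomial in $L$ and $1/\varepsilon$. The state graph is acyclic and of polynomial size, so a path with maximum earnings can be found in polynomial time. Rescaling $\varepsilon$ completes the proof. □
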